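# Near-Tight Size–Distortion Trade-offs for Exact Max-Sum in Batch Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how far the trade-off between approximation quality and time behind *distributed batch GP-UCB* (DB-GP-UCB) can be improved by exact max-sum solvers. We model such a solver as a (max,+) circuit in the posterior means. The circuit may depend arbitrarily on the covariance, so any factor graph and any auxiliary variables are allowed. It has *distortion* $\kappa$ if its surrogate for the information gain is accurate within a factor $\kappa$ on every batch. Let $q$ be the batch size and $n$ the domain size. For every $\varepsilon>0$ and all large $q$, we exhibit a squared exponential kernel on $n=q^{O_\varepsilon(1)}$ inputs for which circuit size $s$ and distortion must satisfy $\kappa\log s\ge q^{1-\varepsilon}$. The trade-off of the Markov approximation is therefore essentially optimal on domains of polynomial size. For fixed $q$ and $n\to\infty$, it is not optimal: we reduce the exponent of $n$ from about $q/\kappa$ to $O(1+q/\kappa^2)$ for every kernel, and prove this optimal in the worst case up to a factor $O(\log^2 2\kappa)$. The lower bounds use no complexity assumption. They do not concern regret or heuristic loopy message passing.

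## 1. Introduction

Batch *Bayesian optimization* (BO) queries a costly objective function at several inputs in parallel, guided by a *Gaussian process* (GP) belief. Greedy algorithms (Contal et al., 2013; Desautels et al., 2014) fill a batch sequentially. DB-GP-UCB (Daxberger & Low, 2017) optimizes it jointly, by replacing the information gain of the batch with a Markov approximation of order $B$. The result is a *distributed constraint optimization problem* (DCOP), to which max-sum (Farinelli et al., 2008) is applied. With $n$ candidate inputs and batch size $q$, the payoff tables have $n^{B+1}$ entries, and the information gain is overestimated by a factor of at most $\lceil q/(B+1)\rceil$.

Daxberger & Low (2017) proved that their approximation is the best, in Kullback–Leibler distance, among matrices with a banded inverse. A DCOP can do much more than this. It can use another factor graph, pass hashes or sketches of the chosen inputs through auxiliary variables, or exploit the geometry of the kernel. Can any such design give a better trade-off?

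We answer this question for exact max-sum solvers (Section 3). The answer depends on the size of the domain.

- **Domains of polynomial size.** No design improves the trade-off by a polynomial factor in $q$, even for a squared exponential kernel in dimension $O(\log q)$ (Theorem 1). Solvers of polynomial size have worst-case distortion $q^{1-o(1)}$, whereas greedy selection achieves the analogous guarantee with factor 4.
- **Fixed batch size and large domains.** Sketches reduce the exponent of $n$ to $O(1+q/\kappa^2)$, at the price of a factor depending only on $q$ (Theorem 2). This exponent is optimal up to $O(\log^2 2\kappa)$ (Theorem 3). For constant distortion, it must be linear in $q$, as in exhaustive search.

Our model is the tropical circuit model of dynamic programming (Jerrum & Snir, 1982). The closest work is that of Jukna & Seiwert (2020). They proved superpolynomial lower bounds for approximating linear objectives over combinatorial families, including problems on which greedy algorithms do better. Kluk & Nederlof (2026) treat exact connectivity problems in the same model. For log-determinant maximization, Ohsaka (2022) proved NP-hardness of approximation within a constant very close to 1. Recent lower bounds for linear and semidefinite formulations of matroid optimization reach every factor below 2, where they must stop (arXiv:2612.35578). To the best of our knowledge, neither lower bounds of the present kind for the GP information gain nor the improved exponent was known. Recent progress on the regret of parallel BO (Takeno & Iwazaki, 2026) addresses a separate, statistical question.

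## 2. Problem Statement, Background, and Notations

Let $\mathcal D$ be a domain of $n\ge q\ge2$ inputs. The current GP belief has means $\mu=(\mu_x)_{x\in\mathcal D}$ and covariances $\Sigma_{xx'}=\langle\phi_x,\phi_{x'}\rangle$, where $\|\phi_x\|\le1$. A *batch* $S$ is a multiset of $q$ inputs, and $\mu(S)\triangleq\sum_{x\in S}\mu_x$. Logarithms are natural.

**Information Gain.** We take the noise variance to be 1; any other fixed value changes $\kappa$ only by a constant factor. For a list $S$ of inputs, let $\mathbb I(S)\triangleq\frac12\log|I+\Sigma_{SS}|$. For a matrix $Y$ of feature vectors, let $\mathbb I(Y)\triangleq\frac12\log|I+Y^\top Y|$. Given $\alpha>0$, the joint acquisition problem of Daxberger & Low (2017) is

$$A_\alpha(\mu)\triangleq\max_S\ \mu(S)+\sqrt{\alpha\,\mathbb I(S)}.\tag{1}$$

The function $\mathbb I$ is monotone and submodular. We also use the following standard facts about positive semidefinite matrices $G,G'$. For $c\ge1$, we have $\log|I+cG|\le c\log|I+G|$. If $\operatorname{rank}G\le b$ and $\operatorname{tr}G\le q$, then

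$$\log|I+G+G'|\le b\log(1+q/b)+\operatorname{tr}G'.\tag{2}$$

Since $(Y+E)^\top(Y+E)\preceq2Y^\top Y+2E^\top E$ and $\log|I+G+G'|\le\log|I+G|+\operatorname{tr}G'$,

$$\mathbb I(Y+E)\le2\,\mathbb I(Y)+\|E\|_F^2.\tag{3}$$

**Max-Sum Circuits.** A *circuit* is a directed acyclic graph with one output. Its sources are variables $\mu_x$ or real constants, and its other nodes are binary max or $+$ gates. Its *size* $s$ is its number of nodes. The graph and the constants may depend on $\Sigma$, $q$, and $\alpha$, but not on $\mu$.

A *derivation* is a tree obtained by unfolding the circuit from its output, keeping one child at each max gate and both children at each $+$ gate. Its *inputs* are the elements $x$ at its leaves $\mu_x$, counted with multiplicity. Its *bonus* is the sum of its constant leaves. The circuit outputs the maximum of $\mu(\text{inputs})+\text{bonus}$ over all derivations.

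**Definition 1.** A circuit has *distortion* $\kappa\ge1$ if

(a) the inputs of every derivation form a batch $S$, and its bonus is at most $\sqrt{\kappa\alpha\,\mathbb I(S)}$; and

(b) every set $S$ of $q$ distinct inputs has a derivation with bonus at least $\sqrt{\alpha\,\mathbb I(S)}$.

Consider a DCOP whose payoff entries are constants plus sums of means. Suppose that, after maximizing over its auxiliary variables, it scores each batch by $\mu(S)+(\alpha\tilde{\mathbb I}(S))^{1/2}$, where $\mathbb I\le\tilde{\mathbb I}\le\kappa\mathbb I$. Solving it by junction-tree max-sum, bucket elimination (Dechter, 1999), or DPOP (Petcu & Faltings, 2005) gives a circuit of distortion $\kappa$. The size is proportional to the number of operations, and computing the payoff tables is free.

*Remark 1.* Definition 1 also follows from a guarantee on the output alone. Suppose that the output lies in $[A_\alpha(\mu),A_{\kappa\alpha}(\mu)]$ for all $\mu$, with (1) taken over sets. Taking $\mu=t\mathbf 1$ with $t\to\pm\infty$ shows that every derivation has $q$ inputs. Sending one coordinate to $+\infty$ shows that they are distinct. Setting $\mu=0$ on $S$ and sending the other coordinates to $-\infty$ then gives (a) and (b).

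**Markov Approximation and Greedy Selection.** For an ordered batch $(x_1,\dots,x_q)$ with one input per agent, the approximation of order $B$ is

$$\tilde{\mathbb I}_B\triangleq\sum_{j=1}^q\big[\mathbb I(x_j,\dots,x_{j+B})-\mathbb I(x_{j+1},\dots,x_{j+B})\big],$$

where indices above $q$ are omitted. The following elementary facts (Appendix A) are our baselines.

**Proposition 1.** *Let $\omega=B+1\le q$.*

1. *We have $\mathbb I\le\tilde{\mathbb I}_B\le\lceil q/\omega\rceil\,\mathbb I$. If $\omega$ divides $q$, the ratio $\tilde{\mathbb I}_B/\mathbb I$ can equal $(q/\omega)/\log_2(1+q/\omega)$.*
2. *There is a circuit of size $O(qn^\omega)$ and distortion $\lceil q/\omega\rceil$.*
3. *With repetitions allowed, greedy maximization of (1) finds a batch $S$ with $A_\alpha(\mu)\le\mu(S)+\sqrt{4\alpha\,\mathbb I(S)}\le A_{4\alpha}(\mu)$.*

The Markov trade-off is thus $\kappa\log s=O(q\log n)$. DB-GP-UCB itself takes a separate square root in each payoff, which can increase its distortion by a further factor of up to $q$.

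## 3. Size–Distortion Trade-offs

Both lower bounds start from a derivation of a random, highly informative batch. We replace parts of it, without decreasing its bonus, until its inputs carry little information. Condition (a) then forces $\kappa$ to be large.

**Fragments.** A *fragment* is obtained by unfolding the circuit from any node, as in a derivation, except that the unfolding may stop at up to two non-root tree nodes, called *holes*. Its inputs and bonus come from its leaves other than the holes. Its *type* records the circuit nodes at its root and holes, so there are at most $(s+1)^3$ types. Replacing a fragment of a derivation by another of the same type, and reattaching the subtrees at the holes, gives another derivation. We use a standard tree partition (Appendix B):

**Proposition 2.** *Let $1\le b\le u$ be integers. A derivation with $u$ designated leaves can be cut into at most $4u/b$ fragments, each containing at most $b$ designated leaves.*

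**Relocating a Batch.** Let $\nu$ be the uniform distribution on $\mathcal D$, and let $H\ge2$ be an integer. Call a random set $\Phi\subseteq\mathcal D$ *$H$-hitting* if

$$\Pr[\Phi\cap A\ne\emptyset]\ge\min\{1-1/H,\ H\nu(A)\}\quad\text{for all }A\subseteq\mathcal D.$$

The next result moves most of a random tuple into such sets without decreasing a given score.

**Proposition 3.** *Fix $F:\mathcal D^j\to\mathbb R\cup\{-\infty\}$ and $a>0$. Let $X_1,\dots,X_j\sim\nu$ and $H$-hitting sets $\Phi_1,\dots,\Phi_j$ all be independent. With probability at least $1-2^j(2/H)^a$, there are $z\in\mathcal D^j$ and $K\subseteq[j]$ with $|K|<a$ such that*

$$F(z)\ge F(X),\qquad z_l=X_l\ \ (l\in K),\qquad z_l\in\Phi_l\ \ (l\notin K).$$

Its proof (Appendix B) compares the sets $\Phi_l$ with independent samples, among which $X$ has no special position. The entries that are not moved keep their original random values, so the step can be repeated on them. Such repeated halving with fresh randomness is an idea from work on sunflowers and thresholds (Alweiss et al., 2021; Park & Pham, 2024). Here it gives the following result (Appendix B).

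**Proposition 4.** *Fix a circuit of size $s$. Let $q\ge44$, $H=q^{24}$, $b=\lceil\log(s+1)\rceil$, and $\Lambda=\lceil\log_2q\rceil$. Draw $X_1,\dots,X_q\sim\nu$ and $\Lambda b$ $H$-hitting sets independently, and let $U$ be the union of the sets. With probability at least $1-\Lambda/q$, every derivation with inputs $X_1,\dots,X_q$ can be changed into a derivation with no smaller bonus and with at most $b$ inputs outside $U$.*

It remains to find hitting sets that carry little information. On $\mathcal D=\{\pm1\}^m$, a *random $t$-subcube* is

$$\{(\xi_iy_{h(i)})_{i\in[m]}:y\in\{\pm1\}^t\},$$

where $\xi\in\{\pm1\}^m$ and $h:[m]\to[t]$ are uniform and independent. Amireddy et al. (2024) used hypercontractivity to show that such subcubes are good samplers. We adapt their argument to sets of every density (Appendix C).

**Proposition 5.** *Let $0<\rho\le1/4$, $t=\lceil2\rho^{-2}\log(8H^2)\rceil$, and $R=\lceil2(2H)^{4\rho}\log H\rceil$. The union of $R$ independent random $t$-subcubes is $H$-hitting.*

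For a suitable length-scale, the squared exponential kernel is close to a kernel of small rank on each subcube, while a random batch has information gain $\Omega(q)$. This yields our first main result (Appendix D).

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ such that the following holds for all sufficiently large $q$. There is a cube $\mathcal D=\{\pm1\}^m$ with $n\le q^{C_\varepsilon}$ and an isotropic squared exponential covariance $\Sigma$ for which every circuit of size $s$ and distortion $\kappa$ satisfies*

$$\kappa\log s\ge q^{1-\varepsilon}.$$

Applying Theorem 1 with $\varepsilon/2$ gives a direct comparison with Proposition 1.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $q$, circuits of size $(qn)^{O(B+1)}$ have worst-case distortion at least $q^{1-\varepsilon}/(B+1)$.*

**Sketching on Large Domains.** When $n$ is very large, recording the identity of a chosen input is costly. We therefore record a short linear sketch of its feature vector. The sketches must preserve the information in every small group of inputs for *some* choice of map, and must not inflate it too much for *any* choice.

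**Proposition 6.** *For integers $1\le b,M\le q$, there is a family $\mathcal L$ of at most $2^{O(b^2)}n^{1+O(b/M)}$ linear maps into $\mathbb R^b$ such that, for every list $Z$ of at most $b$ inputs,*

$$\tfrac1{16}\,\mathbb I(Z)\ \le\ \max_{L\in\mathcal L}\mathbb I(L\phi_Z)\ \le\ \tfrac12\log|I+14M\Sigma_{ZZ}|.$$

Its proof (Appendix E) controls volumes under a random projection, in the spirit of Magen (2007). The projection dimension can be far below $\log n$ because expansion by a factor depending on $M$ is allowed.

Now split the batch into $M$ groups and add their sketched information gains. Splitting and sketching each appear to lose a factor $M$. By concavity of the log-determinant, they lose only one such factor together. As in color-coding (Alon et al., 1995), a dynamic program can then work with labels in place of inputs (Appendix E).

**Theorem 2.** *For every $\Sigma$ with diagonal entries at most 1 and every $\kappa\ge1$, there is a circuit of distortion $\kappa$ and size*

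$$2^{O(q^2\log q)}\,n^{O(1+q/\kappa^2)}.$$

The exponent of $n$ is nearly optimal:

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $q$, every $\kappa\ge1$, and every $n\ge n_0(q)$, there is a Euclidean domain of $n$ inputs, with $\Sigma_{xx'}=\exp(-\|x-x'\|^2/2)$, on which every circuit of distortion $\kappa$ has size at least*

$$n^{\max\{1,\ cq/(\kappa\log2\kappa)^2\}}.$$

Its proof (Appendix F) uses Gaussian concentration to move the inputs of all fragments close to one common tuple.

## 4. Discussion

The table summarizes the worst-case bounds.

| Regime | Markov trade-off | New upper bound | New lower bound |
|---|---|---|---|
| $n=q^{O_\varepsilon(1)}$: value of $\kappa\log s$ | $O(q\log q)$ | – | $q^{1-\varepsilon}$ |
| $q$ fixed, $n\to\infty$: exponent of $n$ | $O(1+q/\kappa)$ | $O(1+q/\kappa^2)$ | $\Omega(1+q/(\kappa\log2\kappa)^2)$ |

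Distortion $\kappa=\sqrt q$ illustrates both rows. The Markov approximation needs order $\Omega(\sqrt q/\log q)$ to guarantee this ratio. Theorem 2 attains it with size $f(q)\,n^{O(1)}$. Theorem 1 shows that any such bound must have $f(q)\ge\exp(q^{1/2-o(1)})$.

The results have three limitations. First, the circuit's structure must not depend on the means, and its surrogate must satisfy Definition 1. Branch-and-bound, and heuristics that decode the beliefs of loopy max-sum, are not covered. The DCOP of DB-GP-UCB is covered, since dynamic programming solves it exactly in $O(qn^{B+1})$ operations when each agent holds one input. Second, although the approximation error enters the regret bound of Daxberger & Low (2017), we do not claim that large distortion forces large regret. Third, the results are asymptotic: $C_\varepsilon$ is large, and the circuits of Theorem 2 are not intended for practical use.

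## 5. Conclusion

This paper bounds what any exact max-sum solver can achieve for the acquisition function behind DB-GP-UCB. On domains of polynomial size, the Markov trade-off is optimal up to a factor $q^\varepsilon$. For fixed batch size and large domains, the exponent of the domain size can be reduced to $O(1+q/\kappa^2)$, which is optimal up to $O(\log^22\kappa)$. Removing this logarithmic gap and describing the transition between the two regimes remain open.

## A. Proof of Proposition 1

**Part 1.** By submodularity, the $j$-th term of $\tilde{\mathbb I}_B$ is at least the gain of $x_j$ given all later inputs. These gains sum to $\mathbb I(S)$.

For the upper bound, split the batch into $\lceil q/\omega\rceil$ consecutive windows of length at most $\omega$. The $j$-th term is at most the gain of $x_j$ given the later inputs in its own window. Within each window, these gains sum to at most $\mathbb I(S)$.

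A batch cycling through $\omega$ independent inputs of unit variance has $\tilde{\mathbb I}_B=\frac q2\log2$ and $\mathbb I=\frac\omega2\log(1+q/\omega)$.

**Part 2.** Use the circuit

$$\max_{T\in\mathcal D^\omega}\Big[\mu(T)+\sqrt{\alpha\lceil q/\omega\rceil\,\mathbb I(T)}\Big]+(q-\omega)\max_x\mu_x.$$

Monotonicity gives (a). Covering a batch by $\lceil q/\omega\rceil$ subsets of size $\omega$ and using subadditivity gives (b).

**Part 3.** This is the usual greedy argument (Fisher et al., 1978; Nikolakaki et al., 2021). The function $g=\sqrt{\alpha\mathbb I}$ is monotone and submodular. Let $O=(o_1,\dots,o_q)$ be any batch. The $j$-th greedy choice $x_j$ satisfies

$$\mu_{x_j}+g(x_j\mid x_1,\dots,x_{j-1})\ge\mu_{o_j}+g(o_j\mid S,o_1,\dots,o_{j-1}).$$

Summing gives $\mu(S)+g(S)\ge\mu(O)+g(O)-g(S)$, which is the lower bound. The upper bound holds by the definition of $A_{4\alpha}$. ∎

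## B. Proofs of Propositions 2, 3, and 4

**Proposition 2.** Process the tree from the leaves upward. Mark a node when its subtree contains at least $b/2$ designated leaves not yet assigned to a marked node, and assign these leaves to it. A marked node receives at most $b$ leaves, because it is a leaf or each of its children passes on fewer than $b/2$. There are between 1 and $2u/b$ marks, and fewer than $b/2$ designated leaves remain unassigned.

Also mark the root and all lowest common ancestors of marked nodes. This at most doubles the number of marks. Cut the tree immediately above each marked node. The resulting parts refine the previous ones, so each contains at most $b$ designated leaves. The marks are closed under taking lowest common ancestors, so each child subtree of a marked node has at most one topmost mark. Each part therefore has at most two holes. ∎

**Proposition 3.** Independently for each $l$, let $Y_l$ be empty with probability $1/H$, and otherwise consist of $H$ independent samples from $\nu$. For every $A$,

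$$\Pr[Y_l\cap A\ne\emptyset]\le\min\{1-1/H,\ H\nu(A)\}\le\Pr[\Phi_l\cap A\ne\emptyset].$$

Fix $X$ and all sets except the $l$-th. If a suitable pair $(z,K)$ with $l\in K$ exists, the conclusion holds whatever the $l$-th set is. Otherwise, it holds exactly when that set meets a fixed subset of $\mathcal D$. Replacing the sets $\Phi_l$ by $Y_l$, one at a time, therefore cannot increase the probability of success. It suffices to treat the sets $Y_l$.

For each $l$, list $X_l$ and the samples in $Y_l$ in uniformly random order. Given these lists, the positions of the $X_l$ are independent and uniform. Using only the lists, choose one position in each so that the resulting tuple $z$ maximizes $F$. Then $F(z)\ge F(X)$.

Let $K$ consist of the indices $l$ for which the chosen position is that of $X_l$. Given the lists, the events $l\in K$ are independent, with probabilities equal to the reciprocals of the list lengths. The lengths are independent. Hence these events are also independent unconditionally, each with probability at most $1/H+1/(H+1)\le2/H$. A union bound gives $\Pr[|K|\ge a]\le2^j(2/H)^a$. ∎

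**Proposition 4.** Index the sets as $\Phi_{i,l}$, with $i\in[\Lambda]$ and $l\in[b]$. Let $U_i$ be the union of those with first index at most $i$, and let $U_0=\emptyset$.

For a type $\tau$ and $z\in\mathcal D^j$, let $F_{i,\tau}(z)$ be the largest bonus of a fragment of type $\tau$ whose inputs are $z_1,\dots,z_j$ together with any multiset of elements of $U_{i-1}$. It is $-\infty$ if there is no such fragment. This function is independent of $X$ and of the sets $\Phi_{i,l}$.

Condition on $U_{i-1}$. For each $\tau$ and each nonempty $J\subseteq[q]$ with $|J|\le b$, apply Proposition 3 to $F_{i,\tau}$, the tuple $X_J$, and the sets $\Phi_{i,1},\dots,\Phi_{i,|J|}$, with $a=b/8$. There are at most $e^{3b}$ types and at most $q^b$ sets $J$. The probability that some application fails at stage $i$ is at most

$$e^{3b}q^b2^b(2/H)^{b/8}=\big(2^{9/8}e^3/q^2\big)^b\le1/q.$$

Assume that none fails at any stage, which has probability at least $1-\Lambda/q$.

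Start with a derivation with inputs $X_1,\dots,X_q$, and designate these $q$ leaves. We maintain the following invariant after stage $i$:

- at most $\max\{b,q/2^i\}$ leaves are designated, and they carry inputs $X_l$ with distinct indices $l$;
- all other inputs lie in $U_i$; and
- the bonus has not decreased.

Suppose that $u$ leaves are designated before stage $i$. If $u\le b$, do nothing. Otherwise, cut the derivation by Proposition 2. A fragment of type $\tau$ with designated inputs $X_J$, where $J\ne\emptyset$, has bonus at most $F_{i,\tau}(X_J)$. Take the corresponding pair $(z,K)$ from Proposition 3. Substitute a fragment attaining $F_{i,\tau}(z)$, and designate only its leaves indexed by $K$. Leave fragments with no designated leaves unchanged.

At most $(4u/b)(b/8)=u/2$ designated leaves remain, so the invariant is preserved. At $i=\Lambda$, it gives the claim. ∎

## C. Proof of Proposition 5

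We use two-function hypercontractivity (O'Donnell, 2014, Chapters 9–10). If the pairs $(x_i,x_i')$ are independent pairs of uniform signs with correlation $c\in[0,1]$, then

$$\Pr[x\in A,\ x'\in A']\le(\nu(A)\nu(A'))^{1/(1+c)}.$$

Replacing $A'$ by $-A'$ gives the same bound with $|c|$ for negative correlations.

Let $v=\nu(A)>0$. Write $x(y)=(\xi_iy_{h(i)})_i$, and let $Z$ be the fraction of $y\in\{\pm1\}^t$ with $x(y)\in A$. Then $\mathbb EZ=v$.

For fixed $y,y'$, the pair $x(y),x(y')$ is distributed as above with $c=\langle y,y'\rangle/t$. Both points lie in $A$ with probability at most $v^{2-2\rho}$ if $|c|\le\rho$, and with probability at most $v$ in any case. By Hoeffding's inequality, the fraction of pairs with $|c|>\rho$ is at most $2e^{-t\rho^2/2}\le1/(4H^2)$. Therefore

$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\Big(v^{-2\rho}+\frac1{4H^2v}\Big)^{-1}.$$

If $v\le1/(4H^2)$, then $v^{-2\rho}\le v^{-1/2}\le1/(2Hv)$. The second term is also at most $1/(2Hv)$, so a single subcube meets $A$ with probability at least $Hv$.

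Otherwise, a single subcube meets $A$ with probability at least $1/(2(2H)^{4\rho})$. All $R$ subcubes then miss $A$ with probability at most $1/H$. ∎

## D. Proof of Theorem 1

**Parameters.** Set $\rho=\varepsilon/400$. Choose $\eta\in(0,1)$, and then $p$ with $1/p$ an integer at least 3, such that

$$\eta\log\frac{96e}{\rho^2\eta}\le\frac\varepsilon4,\qquad\frac{3e}{\eta\log(1/p)}<e^{-1/\eta}.\tag{4}$$

These constants depend only on $\varepsilon$. Let

$$r=\Big\lceil\frac{3\log q}{\log(1/p)}\Big\rceil,\qquad m=r/p,\qquad d=\lceil\eta\log q\rceil,\qquad H=q^{24}.$$

Then $n=2^m\le q^{C_\varepsilon}$. The parameters of Proposition 5 satisfy $t=(96\rho^{-2}+o(1))\log q$ and $R\le q^{\varepsilon/4+o(1)}$. All $o(1)$ terms below depend only on $q$ and $\varepsilon$.

On $\{\pm1\}^m$, take the squared exponential covariance

$$\Sigma_{xx'}=(1-2p)^{\|x-x'\|^2/4}=\prod_{i=1}^m(1-p+px_ix_i')=\sum_{J\subseteq[m]}w_J\chi_J(x)\chi_J(x'),$$

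where $w_J=p^{|J|}(1-p)^{m-|J|}$ and $\chi_J(x)=\prod_{i\in J}x_i$. Let $\Sigma^{\ge j}$ and $\Sigma^{<j}$ be the sums over $|J|\ge j$ and $|J|<j$. Both are positive semidefinite. Every diagonal entry of $\Sigma^{\ge j}$ equals $\Pr[\mathrm{Bin}(m,p)\ge j]$.

**A random batch is informative.** An integer mean of a binomial distribution is also a median (Kaas & Buhrman, 1980). The diagonal entries of $\Sigma^{\ge r}$ are therefore at least $1/2$. For independent uniform $x,x'$, orthonormality of the characters gives

$$\mathbb E\big(\Sigma^{\ge r}_{xx'}\big)^2=\sum_{|J|\ge r}w_J^2\le p^r\le q^{-3}.$$

Let $X=(X_1,\dots,X_q)$ be uniform. By Markov's inequality, with probability at least $1-16/q$, the off-diagonal part of $\Sigma^{\ge r}_{XX}$ has Frobenius norm at most $1/4$. In that case, $\Sigma_{XX}\succeq I/4$. The inputs are then distinct, and

$$\mathbb I(X)\ge\tfrac q2\log\tfrac54\ge q/10.\tag{5}$$

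**Relocation.** Fix a circuit of size $s$ and distortion $\kappa$. Apply Proposition 4 with the hitting sets of Proposition 5. For large $q$, its conclusion and the event above hold together for some outcome.

By (b) and (5), $X$ has a derivation with bonus at least $\sqrt{\alpha q/10}$. Relocate it. By (a), the inputs of the new derivation form a batch $S'$ with

$$\mathbb I(S')\ge q/(10\kappa).\tag{6}$$

All but at most $b$ inputs of $S'$ lie in a union of $\Lambda bR$ subcubes.

**The new batch carries little information.** On a $t$-subcube, each $\chi_J$ with $|J|<d$ equals, up to sign, a character of $y$ of degree less than $d$. The feature vectors of $\Sigma^{<d}$ on that subcube thus span a space of dimension at most

$$\sum_{j<d}\binom tj\le(et/d)^d\le q^{\varepsilon/4+o(1)},$$

by the first inequality in (4). Consequently,

$$\operatorname{rank}\Sigma^{<d}_{S'S'}\le b+\Lambda bR(et/d)^d\le b\,q^{\varepsilon/2+o(1)}.$$

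For large $q$, the second inequality in (4) gives

$$\Pr[\mathrm{Bin}(m,p)\ge d]\le(er/d)^d\le e^{-d/\eta}\le1/q.$$

Hence $\operatorname{tr}\Sigma^{\ge d}_{S'S'}\le1$, and (2) yields $\mathbb I(S')\le b\,q^{\varepsilon/2+o(1)}$.

Condition (b) requires every $\mu_x$ to occur in the circuit, so $s\ge n$ and $b\le2\log s$. Combining this with (6) gives $\kappa\log s\ge q^{1-\varepsilon/2-o(1)}\ge q^{1-\varepsilon}$ for large $q$. ∎

## E. Proofs of Proposition 6 and Theorem 2

We use two standard estimates, valid for $u>0$. First, $\Pr[\chi^2_d\ge2d+3u]\le e^{-u}$ (a consequence of Laurent & Massart, 2000, Lemma 1). Second, the least singular value of an $m\times j$ standard Gaussian matrix, with $j\le m$, is at least $\sqrt m-\sqrt j-u$ with probability at least $1-e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

**Proposition 6.** Take the feature vectors in $\mathbb R^n$. Let $m=\lceil(\log n)/M\rceil+64b$, and let $G$ be an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries.

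For each nonempty set $T$ of at most $b$ inputs with linearly independent features, let the columns of $P_T$ be an orthonormal basis of their span. Call $G$ *tame* if $\|GP_T\|_F^2\le14M|T|$ for all such $T$. We have $m\|GP_T\|_F^2\sim\chi^2_{m|T|}$. The first estimate, with $u=4|T|\log n$, shows that $G$ fails to be tame with probability at most $\sum_{j\ge1}n^{-3j}\le1/7$.

Fix a list $Z$ of at most $b$ inputs. By the second estimate with $u=3$, with probability at least $1-e^{-9/2}$,

$$\|Gv\|\ge\|v\|/2\quad\text{for all }v\in\operatorname{span}\phi_Z.\tag{7}$$

Thus $G$ is tame and satisfies (7) with probability at least $1/2$. There are at most $n^b$ spans to consider. By independent sampling and a union bound, some family $\mathcal G$ of at most $b\log_2n+1$ tame matrices contains, for every $Z$, a matrix satisfying (7).

Let $\mathcal Q$ be a $1/2$-net, in operator norm, of the set of contractions $\mathbb R^m\to\mathbb R^b$. By the volume bound, it can be chosen within this set with $|\mathcal Q|\le5^{mb}$. The family $\mathcal L=\{QG:Q\in\mathcal Q,\ G\in\mathcal G\}$ has the claimed size.

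For the lower bound, choose $G$ satisfying (7). Choose $Q$ within $1/2$ of a contraction that is isometric on $G(\operatorname{span}\phi_Z)$. Then $\|QGv\|\ge\|v\|/4$ on $\operatorname{span}\phi_Z$, so

$$\mathbb I(QG\phi_Z)\ge\tfrac12\log|I+\Sigma_{ZZ}/16|\ge\mathbb I(Z)/16.$$

For the upper bound, take any $L\in\mathcal L$ and any nonempty sublist $T$ of $Z$ with independent features. Tameness and the arithmetic–geometric mean inequality give

$$\det\big((L\phi_T)^\top L\phi_T\big)=\det\big((LP_T)^\top LP_T\big)\det\Sigma_{TT}\le(14M)^{|T|}\det\Sigma_{TT}.$$

If the features are dependent, the first and last expressions both vanish. For any square matrix $W$, $\det(I+W)$ is the sum of the principal minors of $W$. Summing over $T$ therefore proves the upper bound. ∎

**Theorem 2.** Fix an integer $M\in[1,q]$ and put $b=\lceil q/M\rceil$. Split the $q$ positions into $M$ nonempty consecutive groups of size at most $b$. Take $\mathcal L$ from Proposition 6.

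*Construction.* Consider the following sequence of choices.

1. Choose the first input $x_1$ and record $\sigma=\|\phi_{x_1}\|$. All later inputs must have $\|\phi_x\|\le\sigma$.
2. For each group $i$, choose a map $L_i\in\mathcal L$.
3. For each input $x$ chosen in group $i$, collect $\mu_x$ and record its *label*. The label is $L_i\phi_x$ with each coordinate rounded to the nearest multiple of $\sigma/(8q)$. If $\sigma=0$, it is zero.
4. At the end, collect the bonus $\sqrt{64\alpha J}$, where $J=\sum_i\mathbb I(Y_i)$ and $Y_i$ is the matrix of labels of group $i$.

These choices are the paths in a layered graph whose states record $\sigma$, the current map, and the labels so far. The longest-path recursion on this graph is a circuit.

Proposition 6 applied to a single input gives $\|L\phi_x\|^2\le14M\sigma^2$. For each $\sigma$, a label coordinate therefore takes $O(q^{3/2})$ values, and there are $2^{O(q^2\log q)}$ label sequences. Since $b/M\le2q/M^2$, the circuit has size at most

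$$2^{O(q^2\log q)}n^2|\mathcal L|^2=2^{O(q^2\log q)}n^{O(1+q/M^2)}.$$

*Rounding.* Consider a path with batch $S$ and groups $S_1,\dots,S_M$. We have $\mathbb I(S)\ge\frac12\log(1+\sigma^2)\ge\sigma^2/3$. The total squared rounding error $\Delta$ thus satisfies

$$\Delta\le qb\Big(\frac{\sigma}{16q}\Big)^2\le\frac{\sigma^2}{256}\le\frac{\mathbb I(S)}{32}.$$

*Condition (b).* Order any batch by decreasing feature norm, and choose each $L_i$ to satisfy the lower bound of Proposition 6. Subadditivity and (3) give

$$\mathbb I(S)/16\le\sum_i\mathbb I(L_i\phi_{S_i})\le2J+\Delta.$$

Hence $64J\ge\mathbb I(S)$.

*Condition (a).* For any path, put $W_i=\sum_{x\in S_i}\phi_x\phi_x^\top$. By (3), Proposition 6, and concavity of the log-determinant,

$$J\le14\sum_i\log|I+MW_i|+\Delta\le14M\log\Big|I+\sum_iW_i\Big|+\Delta\le29M\,\mathbb I(S).$$

The circuit therefore has distortion $64\cdot29M=1856M$. For $\kappa\ge1856$, take $M=\min\{q,\lfloor\kappa/1856\rfloor\}$. For smaller $\kappa$, exhaustive search has distortion 1 and size $O(qn^q)$, which is within the stated bound. ∎

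## F. Proof of Theorem 3

Condition (b) gives $s\ge n$. Put $\lambda=\log2\kappa$ and $b=\lfloor c_1q/(\kappa\lambda)\rfloor$. For a sufficiently small absolute constant $c_1$,

$$b\log(1+q/b)\le q/(30\kappa)\quad\text{whenever }b\ge1.\tag{8}$$

Indeed, the left side increases with $b$, and $\log(1+\kappa\lambda/c_1)\le2\lambda+\log(1/c_1)$. If $b=0$, then $q/(\kappa\lambda)^2$ is bounded by an absolute constant, and $s\ge n$ proves the theorem. We may thus assume $1\le b\le q$, which also implies $\kappa\le q$.

**The domain.** Let $\eta=(60\kappa)^{-1/2}$ and $m=\lfloor\log n/\log(3/\eta)\rfloor$. The unit ball of $\mathbb R^m$ has an $\eta$-net with at most $(3/\eta)^m\le n$ points. Let $\mathcal D$ consist of such a net and enough further points to have size $n$.

For $g\in\mathbb R^m$, let $P(g)$ be the projection of $g/\sqrt m$ onto the unit ball. Let $\pi(g)$ be a net point nearest to $P(g)$, with ties broken in a fixed order. The map $P$ is $m^{-1/2}$-Lipschitz. The feature map of the kernel, defined on all of $\mathbb R^m$, is 1-Lipschitz because $2(1-e^{-u/2})\le u$.

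Draw independent standard Gaussian vectors $g_1,\dots,g_q\in\mathbb R^m$. As $m\to\infty$, all pairwise distances between the $P(g_l)$ tend in probability to $\sqrt2$. Their kernel matrix tends to $(1-1/e)I+\mathbf 1\mathbf 1^\top/e$, whose information gain is at least $\frac q2\log(2-1/e)>0.24q$.

For $n\ge n_0(q)$, it follows that with probability at least $3/4$, the batch $S=(\pi(g_l))_{l\le q}$ has distinct inputs and, by (3),

$$\mathbb I(S)\ge(0.24q-q\eta^2)/2\ge q/10.\tag{9}$$

**Each fragment has many substitutes.** Fix a circuit of size $s$ and distortion $\kappa$. Let $\delta=2^{-q-1}(s+1)^{-3}$.

For a type $\tau$ and $1\le j\le b$, let $F_{\tau,j}(z_1,\dots,z_j)$ be the largest bonus of a fragment of type $\tau$ with inputs exactly $\pi(z_1),\dots,\pi(z_j)$, or $-\infty$ if there is none. This function takes finitely many values. Let $\theta_{\tau,j}$ be the largest of them with $\Pr[F_{\tau,j}\ge\theta_{\tau,j}]\ge\delta$ under the standard Gaussian measure. Then $\Pr[F_{\tau,j}>\theta_{\tau,j}]<\delta$.

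By a union bound, with probability at least $1/2$,

$$F_{\tau,|J|}(g_J)\le\theta_{\tau,|J|}\quad\text{for all }\tau\text{ and all }J\subseteq[q]\text{ with }1\le|J|\le b.\tag{10}$$

Fix an outcome for which the inputs of $S$ are distinct and both (9) and (10) hold. Take the derivation of $S$ given by (b), and cut it by Proposition 2 with all input leaves designated.

Let $M\le4q/b$ be the number of fragments that have inputs. Suppose that fragment $i$ has type $\tau_i$ and $j_i$ inputs, and define

$$A_i=\{z\in(\mathbb R^m)^b:F_{\tau_i,j_i}(z_1,\dots,z_{j_i})\ge\theta_{\tau_i,j_i}\}.$$

Each $A_i$ has Gaussian measure at least $\delta$. By (10), the bonus of fragment $i$ is at most $\theta_{\tau_i,j_i}$. Every element of $A_i$ therefore supplies a substitute fragment with no smaller bonus.

Consequently, for any choices $z^{(i)}\in A_i$, conditions (a) and (9) show that the batch $S'=(\pi(z^{(i)}_l))_{i\le M,\ l\le j_i}$ satisfies

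$$\mathbb I(S')\ge q/(10\kappa).\tag{11}$$

**The substitutes can be chosen close together.** Talagrand's (1996) inequality states that $W_2^2(\gamma',\gamma)\le2D_{\mathrm{KL}}(\gamma'\|\gamma)$ for a standard Gaussian measure $\gamma$ and any probability measure $\gamma'$. Taking $\gamma'$ to be $\gamma$ conditioned on $A_i$ gives

$$\mathbb E_{w\sim\gamma}\operatorname{dist}(w,A_i)^2\le2\log(1/\delta).$$

Summing over $i$, we find $w\in(\mathbb R^m)^b$ and $z^{(i)}\in A_i$ with

$$\sum_i\|z^{(i)}-w\|^2\le3M\log(1/\delta).$$

Pair each input $\pi(z^{(i)}_l)$ of $S'$ with $P(w_l)$. The total squared distance between paired points, and hence between their features, is at most $2q\eta^2+6M\log(1/\delta)/m$. The points $P(w_l)$ take at most $b$ values. By (2), (3), and (11),

$$\frac q{10\kappa}\le b\log(1+q/b)+2q\eta^2+\frac{24q\log(1/\delta)}{bm}.$$

The first two terms on the right are each at most $q/(30\kappa)$, by (8) and the choice of $\eta$. Thus

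$$\log(1/\delta)\ge\frac{bm}{720\kappa}.$$

For $n\ge n_0(q)$, we have $s\ge n\ge2^{q+1}$, so $\log(1/\delta)\le7\log s$. Also, $b\ge c_1q/(2\kappa\lambda)$ and $m\ge c_2(\log n)/\lambda$ for an absolute constant $c_2>0$. Therefore $\log s\ge cq\log n/(\kappa\lambda)^2$ for an absolute constant $c>0$. ∎
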